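# The limiting step size of the self-adaptive projection and contraction method for minimum-norm solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The step sizes of the inertial projection and contraction method of Tan, Sunthrayuth, Cholamjiak and Cho converge, but the known upper bound on their limit does not depend on the problem. We study this limit when the anchoring parameters vary slowly and the operator is the gradient of a convex function whose Hessian $M$ at the minimum-norm solution $x^*$ satisfies $Mx^*\ne0$. The limit is governed by a number $\lambda^\sharp$ determined by $M$, the direction of $x^*$ and the step size parameter $\mu$. For any closed convex feasible set in a Hilbert space, under an explicit smallness condition on $\mu$, we prove that the limit is at most $\lambda^\sharp$ and find the leading term of the residual in weighted mean square. Under quadratic growth this holds along the whole sequence, and the limit equals $\lambda^\sharp$ whenever the adaptive term is selected infinitely often. For interior solutions with coercive $M$, the same is true for all $\mu\le2/5$, provided that the limit is below $1/\|M\|$. For unconstrained positive definite quadratics in finite dimensions, with suitably small parameters, step size increments that are summable slowly enough give exactly the limit $\lambda^\sharp$.

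**Keywords** Variational inequality problem; self-adaptive step size; projection and contraction method; minimum-norm solution; optimal control problem

**Mathematics Subject Classification (2010)** 47J25; 47J20; 65K15; 90C25

## 1 Introduction

The purpose of this paper is to find out where a widely used self-adaptive step size converges. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$ and let $A:\mathscr H\to\mathscr H$ be $L$-Lipschitz continuous. The variational inequality problem asks for $x\in C$ such that
$$\langle Ax,v-x\rangle\ge0,\quad\forall v\in C.\tag{VIP}$$
We write $\Omega$ for its solution set.

Yang and Liu [3] replaced line searches for (VIP) by a running minimum of secant quotients. Liu and Yang [4] later allowed this minimum to grow by summable increments. Tan et al. [1] generalized the rule and combined it with the projection and contraction method [2, 5], an inertial term, and an anchor at the origin. Their Algorithm 3.2 reads as follows.

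---
**Algorithm 1.1**

**Initialization:** Take $\lambda_0,\phi>0$, $\gamma\in(0,2)$, $\mu\in(0,1)$, a summable sequence $p_n\ge0$, a sequence $q_n\ge1$ with $q_n\to1$, and $x_{-1},x_0\in\mathscr H$.

**Step 1.** $r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1}))$, where $\phi_n=\min\{\phi,\xi_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** $v_n=P_C(r_n-\lambda_nAr_n)$ and $g_n=r_n-v_n-\lambda_n(Ar_n-Av_n)$.

**Step 3.** $x_{n+1}=r_n-\gamma\rho_ng_n$, where $\rho_n=(1-\mu)\|r_n-v_n\|^2/\|g_n\|^2$.

**Step 4.** $\lambda_{n+1}=\min\{\lambda_n+p_n,\theta_n\}$, where $\theta_n=q_n\mu\|r_n-v_n\|/\|Ar_n-Av_n\|$.

---

A zero denominator in Step 1 or 4 gives the value $+\infty$. We consider only infinite runs, in which $g_n\neq0$ for all $n$ and the stopping test of [1] is never met. We call $n$ a *cut* if $\lambda_{n+1}=\theta_n$.

The iterates converge to the minimum-norm solution $x^*=P_\Omega(0)$, and [1, Lemma 3.1] gives
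$$\lambda:=\lim_{n\to\infty}\lambda_n\in\Big[\min\{\lambda_0,\mu/L\},\ \lambda_0+\sum_np_n\Big].\tag{1.1}$$
The upper end of this interval does not involve the problem. If $A$ is $m$-strongly monotone, one also has the obvious bound $\lambda\le\mu/m$. Recent analyses of related rules [6, 7] give lower bounds on the step sizes under weaker smoothness assumptions. We know of no result that locates $\lambda$.

The closest earlier results concern unanchored gradient methods for quadratics. Akaike [8] described the limiting directions of steepest descent. Dai and Yang [9] showed that a step size given by a quotient of norms tends to a value fixed by the extreme eigenvalues.

The anchor leads to a different answer. It displaces the iterate by about $-\alpha_nx^*$ at each step, and Step 3 has to undo this. With $M=A'(x^*)$, we therefore expect $v_n-r_n$ to align with $(I-\lambda M)^{-1}x^*$. This suggests that $\lambda$ is governed by the root $\ell=\lambda^\sharp$ of
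$$\ell\,\|M(I-\ell M)^{-1}x^*\|=\mu\,\|(I-\ell M)^{-1}x^*\|.\tag{1.2}$$
The difficulty is that $\rho_n$ depends on the direction of $v_n-r_n$, and this feedback could sustain an oscillation. For gradients of convex functions, under Assumptions (A1)–(A4) below, our contributions are the following.

- If $\gamma<2(1-\mu)$, every run obeys a resolvent bound that does not involve $C$, $\lambda_0$, $p_n$ or $q_n$ (Theorem 1).

- If $\mu$ satisfies the smallness condition (3.8), then $\lambda\le\lambda^\sharp$ for every feasible set, and the residual has an explicit leading term in weighted mean square. No error bound is needed. Under quadratic growth, either $\lambda=\lambda^\sharp$ or there are only finitely many cuts (Theorem 2).

- For interior solutions with coercive $M$ and runs with $\lambda\|M\|<1$, these conclusions hold for all $\gamma\in(0,2)$ and $\mu\le2/5$. This range contains the values used in the experiments of [1] (Theorem 3).

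- For unconstrained positive definite quadratics in $\mathbb R^d$, with $\mu$ and $\lambda_0$ small and $q_n\le2$, slowly summable increments give $\lambda=\lambda^\sharp$ for all starting points in a given bounded set (Theorem 4).

Section 2 collects three lemmas. Section 3 proves Theorems 1–3, and Section 4 proves Theorem 4. Section 5 treats an optimal control problem, and Section 6 concludes.

## 2 Preliminaries

We use the nonexpansiveness of $P_C$ and the inequality
$$\langle x-P_Cx,v-P_Cx\rangle\le0,\quad\forall x\in\mathscr H,\ v\in C.\tag{2.1}$$
Let $M$ be bounded, self-adjoint and positive semidefinite, with $Mx^*\ne0$. For $0\le\ell<1/\|M\|$, put
$$\chi(\ell):=\frac{\|M(I-\ell M)^{-1}x^*\|}{\|(I-\ell M)^{-1}x^*\|},\qquad \lambda^\sharp:=\sup\{\ell:\ell\chi(\ell)\le\mu\},\qquad\varepsilon:=\frac{\|Mx^*\|}{\|M\|\|x^*\|}.$$

**Lemma 2.1** *The function $\chi$ is continuous, positive and nondecreasing, and $\mu/\|M\|\le\lambda^\sharp\le\mu\|x^*\|/\|Mx^*\|$. Any root of (1.2) in $(0,1/\|M\|)$ equals $\lambda^\sharp$, and such a root exists if $\mu<\varepsilon$.*

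*Proof* Let $\pi$ be the spectral measure of $x^*$ for $M$. Then $\chi(\ell)^2$ is the mean of $z^2$ under the probability measure proportional to $(1-\ell z)^{-2}d\pi(z)$. Passing from $\ell$ to $\ell'>\ell$ multiplies the density by a nondecreasing function of $z$. By Chebyshev's association inequality, this does not decrease the mean. The other claims follow from $\|Mx^*\|/\|x^*\|=\chi(0)\le\chi(\ell)\le\|M\|$. □

For a bounded self-adjoint operator $S$ and $a\ne0$, let $R(a):=\langle Sa,a\rangle/\|a\|^2$ and $\delta(a):=\|Sa-R(a)a\|/\|a\|$. Then
$$\delta(a)^2=\|a-Sa\|^2/\|a\|^2-(1-R(a))^2.\tag{2.2}$$
The next proof uses the splitting of $Sa$ known in quantum mechanics as the Aharonov–Vaidman identity.

**Lemma 2.2** *Let $a,a'\neq0$ and $k,k'>0$. Suppose that $k-k'=\zeta(R(a)-R(a'))$ for a real $\zeta$ with $|\zeta|(\delta(a)+\delta(a'))\le2\sqrt{kk'}$. Then $\langle ka-k'a',a-a'\rangle\ge0$.*

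*Proof* Let $\psi$ be the angle between $a$ and $a'$. The vector $Sa-R(a)a$ is orthogonal to $a$, so
$$\left|\frac{\langle Sa,a'\rangle}{\|a\|\|a'\|}-R(a)\cos\psi\right|\le\delta(a)\sin\psi.$$
The same holds with $a$ and $a'$ exchanged. Hence $|R(a)-R(a')||\cos\psi|\le(\delta(a)+\delta(a'))\sin\psi$, and so $(k-k')^2\cos^2\psi\le4kk'\sin^2\psi$. This is equivalent to $(k+k')^2\cos^2\psi\le4kk'$, which gives
$$k\|a\|^2+k'\|a'\|^2-(k+k')\|a\|\|a'\|\cos\psi\ge0.\qquad\square$$

The last lemma is a form of Birkhoff's contraction estimate [10].

**Lemma 2.3** *Let $T$ be a diagonal matrix with entries in $[T_-,T_+]\subset(0,\infty)$. Let $a\neq0$ and $a'_j=e^{c_j}a_j$, where $\max_j c_j-\min_j c_j\le D$. Then*
$$\left|\log\frac{\|Ta'\|}{\|a'\|}-\log\frac{\|Ta\|}{\|a\|}\right|\le\frac{T_+-T_-}{T_++T_-}D.$$

*Proof* Along the path $a_j(\tau)=e^{\tau c_j}a_j$, the derivative of $\log(\|Ta(\tau)\|/\|a(\tau)\|)$ is $\sum_j(\pi'_j-\pi_j)c_j$. Here $\pi$ and $\pi'$ are the probability vectors proportional to $a_j(\tau)^2$ and $T_j^2a_j(\tau)^2$. Put $k=T_+/T_-$. A set of $\pi$-mass $p$ has $\pi'$-mass at most $k^2p/(k^2p+1-p)$, which is at most $p+(k-1)/(k+1)$. So the derivative is at most $D(k-1)/(k+1)$ in absolute value. □

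## 3 Main results

We work under the following assumptions.

(A1) $C$ is closed and convex, and $\Omega\ne\emptyset$.

(A2) $A=\nabla f$ for a convex function $f$, and $A$ is $L$-Lipschitz continuous.

(A3) $A$ is continuously Fréchet differentiable near $x^*=P_\Omega(0)$, and $M:=A'(x^*)$ satisfies $Mx^*\ne0$.

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\xi_n=o(\alpha_n)$, and $\sup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$.

**Remark 3.1** The last condition in (A4) is the only restriction on these sequences beyond those of [1]. It holds if $\alpha_n$ is a multiple of $(n+1)^{-s}$ with $0<s\le1$, and it implies $\alpha_{n+1}/\alpha_n\to1$.

The next lemma combines Lemmas 3.1 and 3.5, Theorem 2 and Remark 3.1(2) of [1].

**Lemma 3.1** [1] *Under* (A1)–(A4)*, (1.1) holds and $x_n\to x^*$. Moreover, there is $c_0>0$ such that, for large $n$,*
$$\|x_{n+1}-x^*\|^2\le\|r_n-x^*\|^2-c_0\|r_n-v_n\|^2.$$

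In particular, $r_n\to x^*$ and $v_n\to x^*$. We use the notation
$$W:=\lambda M,\quad B:=I-W,\quad\omega:=\gamma(1-\mu),\quad e_n:=r_n-v_n,\quad d_n:=r_{n+1}-r_n,$$
$$t_n:=\frac1{\gamma\rho_n},\quad h_n:=-\frac{e_n}{\alpha_n},\quad y_n:=\frac{h_n}{t_n},\quad b_n:=By_n-x^*,\quad t(y):=\frac{\|By\|^2}{\omega\|y\|^2}.$$
The map $y\mapsto t(y)y$ is Lipschitz, because its derivative is bounded on $\mathscr H\setminus\{0\}$. When $\lambda\|M\|<1$, we also put
$$y^*:=B^{-1}x^*,\qquad t^*:=t(y^*),\qquad h^*:=t^*y^*=\frac{\|x^*\|^2}{\omega\|y^*\|^2}\,y^*.$$
For a sequence $\{a_n\}$, write $\mathbb A_N(a):=\sum_{n\le N}\alpha_na_n\big/\sum_{n\le N}\alpha_n$.

By (2.1) and the definition of $g_n$,
$$\lambda_n\langle Av_n,v-v_n\rangle\ge\langle g_n,v-v_n\rangle,\quad\forall v\in C.\tag{3.1}$$

**Lemma 3.2** *Under* (A1)–(A4)*, we have $g_n=Be_n+o(\|e_n\|)$ and*
$$\|Wy_n\|\le(\mu+o(1))\|y_n\|,\tag{3.2}$$
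$$t_n=t(y_n)+o(1),\qquad(1-\mu)^2-o(1)\le\omega t_n\le1+\mu^2+o(1),\tag{3.3}$$
$$d_n=\alpha_n\big(b_n+o(1+\|b_n\|)\big),\qquad\|e_n\|=O\big(\alpha_n(1+\|b_n\|)\big).\tag{3.4}$$

*Proof* By (A3), $Ar_n-Av_n=Me_n+o(\|e_n\|)$. This gives the expansion of $g_n$ and the first part of (3.3). Together with $\lambda_{n+1}\le\theta_n$, it also gives (3.2). The bounds in (3.3) follow from (3.2) and $W\succeq0$. In particular, $\|y_n\|=O(\|By_n\|)$.

Finally, $x_{n+1}-r_n=\alpha_n(By_n+o(\|y_n\|))$ by Step 3, and $r_{n+1}-x_{n+1}=-\alpha_n(x^*+o(1))$ by Step 1 and (A4). Adding these proves (3.4). □

The main tool is the energy
$$E_n:=\lambda\big(f(v_n)-f(x^*)\big)+\tfrac12\langle Be_n,e_n\rangle,$$
which is modeled on the forward-backward envelope of Patrinos and Bemporad [11]. For $\tau\in\mathbb R$, put
$$Q_n(\tau):=(t_n-\tfrac12)\|b_n\|^2+(t_n-\tau)\langle x^*,b_n\rangle.$$

**Lemma 3.3** *Under* (A1)–(A4)*, for every fixed $\tau$,*
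$$E_{n+1}-E_n+\tau\alpha_n\langle x^*,d_n\rangle\le-\alpha_n^2\big(Q_n(\tau)-o(1+\|b_n\|^2)\big),\tag{3.5}$$
*and*
$$\mathbb A_N(Q(\tau))\le o\big(1+\mathbb A_N(\|b\|^2)\big).\tag{3.6}$$

*Proof* Put $\Delta:=v_{n+1}-v_n$. By (2.1), $v_n=P_C(v_n+\lambda_{n+1}(e_n/\lambda_n-Ar_n))$. Nonexpansiveness then gives $\|\Delta\|=O(\|e_n\|+\|d_n\|)$. The same bound holds for $e_{n+1}=e_n+d_n-\Delta$.

Taylor's formula, and (3.1) at index $n+1$ with $v=v_n$, give
$$\lambda\big(f(v_{n+1})-f(v_n)\big)\le\langle Be_{n+1},\Delta\rangle-\tfrac12\langle W\Delta,\Delta\rangle+o(\|e_n\|^2+\|d_n\|^2).$$
Since $e_{n+1}+\Delta=e_n+d_n$ and $B+W=I$, we have
$$\tfrac12\langle Be_{n+1},e_{n+1}\rangle+\langle Be_{n+1},\Delta\rangle-\tfrac12\langle W\Delta,\Delta\rangle=\tfrac12\langle B(e_n+d_n),e_n+d_n\rangle-\tfrac12\|\Delta\|^2.$$
Using $B\preceq I$, we obtain
$$E_{n+1}-E_n\le\langle Be_n,d_n\rangle+\tfrac12\|d_n\|^2+o(\|e_n\|^2+\|d_n\|^2).$$
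Substituting $Be_n=-\alpha_nt_n(b_n+x^*)$ and (3.4) proves (3.5).

By (3.2), $E_n\ge0$ for large $n$. By convexity and (3.1),
$$f(v_n)-f(x^*)\le\langle g_n,v_n-x^*\rangle/\lambda_n.\tag{3.7}$$
Hence $E_n=o(\|e_n\|)$, and (A4) yields
$$\frac{E_{n+1}-E_n}{\alpha_n}=\frac{E_{n+1}}{\alpha_n}-\frac{E_n}{\alpha_{n-1}}+\alpha_n\,o(1+\|b_n\|).$$
Divide (3.5) by $\alpha_n$ and sum. The sums $\sum_{n\le N}d_n$ are bounded and $\sum\alpha_n=\infty$, so (3.6) follows. □

We can now prove the first bound on the limiting step size. For $\gamma<2(1-\mu)$, define
$$\beta:=\frac{\mu}{(1-\mu)(1-\mu-\gamma/2)},\qquad\nu:=\frac{\mu\sqrt{1+\beta^2}}{1-\mu}.$$

**Theorem 1** *Suppose that* (A1)–(A4) *hold and $\gamma<2(1-\mu)$. Then there is $\bar y\in\mathscr H$ with*
$$(I-\lambda M)\bar y=x^*\quad\text{and}\quad\lambda\|M\bar y\|\le\nu\|x^*\|.$$
*If also $\nu\le\varepsilon$, then $\lambda\le\nu\|x^*\|/\|Mx^*\|$.*

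*Proof* Take $\tau=(1-\mu+\mu^2)/\omega$. By (3.3),
$$\omega Q_n(\tau)\ge(1-\mu)(1-\mu-\gamma/2)\|b_n\|^2-\mu\|x^*\|\|b_n\|-o(1+\|b_n\|^2).$$
By (3.6) and the Cauchy–Schwarz inequality, $\limsup_N\mathbb A_N(\|b\|^2)\le\beta^2\|x^*\|^2$. Since the sums of $d_n$ are bounded, (3.4) gives $\mathbb A_N(b)\to0$. Therefore
$$B\,\mathbb A_N(y)\to x^*,\qquad\limsup_N\mathbb A_N(\|By\|^2)\le(1+\beta^2)\|x^*\|^2.$$
By (3.2), $\|y_n\|\le(\frac1{1-\mu}+o(1))\|By_n\|$ and $\|Wy_n\|\le(\frac{\mu}{1-\mu}+o(1))\|By_n\|$. So $\{\mathbb A_N(y)\}$ is bounded, and any weak cluster point $\bar y$ has the two required properties.

Put $w=\|W\|$. From $Wx^*=BW\bar y$ and $\|B\|\le\max\{1,w-1\}$, we get $w\varepsilon\le\nu\max\{1,w-1\}$. If $\nu\le\varepsilon$, this excludes $w>2$. Thus $w\le\nu/\varepsilon$, which is the last claim. □

We say that $f$ has *quadratic growth* if $f(v)-f(x^*)\ge c\|v-x^*\|^2$ for some $c>0$ and all $v\in C$ near $x^*$. This holds whenever $M$ is coercive.

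**Lemma 3.4** *Under* (A1)–(A4) *and quadratic growth, $\|r_n-x^*\|=O(\alpha_n)$, and the sequences $\{h_n\}$, $\{y_n\}$, $\{b_n\}$ are bounded.*

*Proof* By (3.7), $\|v_n-x^*\|=O(\|e_n\|)$, so $\|r_n-x^*\|=O(\|e_n\|)$. Lemma 3.1 then gives $\|r_{n+1}-x^*\|\le\vartheta\|r_n-x^*\|+O(\alpha_n)$ for some $\vartheta<1$. Since $\alpha_{n+1}/\alpha_n\to1$, the first claim follows. The others follow from $c_0\|e_n\|^2\le\|r_n-x^*\|^2$ and (3.3). □

**Theorem 2** *Suppose that* (A1)–(A4) *hold and*
$$\mu\le\min\Big\{\frac{2-\gamma}{12},\ \frac{2\varepsilon}5\Big\}.\tag{3.8}$$
*Then $\lambda\le\lambda^\sharp$, and*
$$\mathbb A_N(\|h-h^*\|^2)\to0.\tag{3.9}$$
*If $f$ has quadratic growth, then $(v_n-r_n)/\alpha_n\to h^*$, and either $\lambda=\lambda^\sharp$ or there are only finitely many cuts.*

*Proof* First, we record the consequences of (3.8). It gives $\mu\le1/6$ and $1-\mu-\gamma/2\ge5\mu$. So $\beta\le6/25$ and $\nu\le5\mu/4\le\varepsilon/2$. Moreover, $(1-\mu)(1+\nu)^2\le1+2\mu$, and hence
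$$\omega(1+\nu)^2\le(2-12\mu)(1+2\mu)\le2-8\mu<2(1-3\nu).\tag{3.10}$$
Theorem 1 gives $\|W\|\le1/2$ and $\|Wy^*\|\le\nu\|x^*\|$.

Next, we bound $Q_n(t^*)$ from below. Let $Z:=\{a\ne0:\|WB^{-1}a\|\le\nu\|a\|\}$. Then $x^*\in Z$, and $By_n\in Z$ for large $n$ by (3.2). We apply Lemma 2.2 with $S=B^{-2}$. For $a\in Z$, we have $1\le R(a)\le(1+\nu)^2$ and, by (2.2),
$$\delta(a)\le\|(I+B^{-1})WB^{-1}a\|/\|a\|\le3\nu.$$
The number $t:=t(B^{-1}a)=1/(\omega R(a))$ satisfies $\omega t\le1$. By (3.10), there is $c>0$, independent of $a\in Z$, such that
$$k:=t-\tfrac12-c\ge3\nu t\ge3\nu\omega t^2.$$
For two vectors $a,a'\in Z$, we have $k-k'=-\omega tt'(R(a)-R(a'))$ and $6\nu\omega tt'\le2\sqrt{kk'}$. So Lemma 2.2 applies to $a=By_n$ and $a'=x^*$. With (3.3), it gives
$$Q_n(t^*)\ge c\|b_n\|^2-o(1+\|b_n\|^2).\tag{3.11}$$

By (3.6), $\mathbb A_N(\|b\|^2)\to0$. The Lipschitz continuity of $y\mapsto t(y)y$ gives $\|h_n-h^*\|=O(\|b_n\|)+o(1)$, which proves (3.9). In particular, $y_n\to y^*$ along a subsequence. Then (3.2) gives $\lambda\chi(\lambda)\le\mu$, so $\lambda\le\lambda^\sharp$.

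Now assume quadratic growth. Fix $J\ge1$ and put $j=n+J$. Sum (3.5) from $n$ to $j-1$, and use (3.11) and Lemma 3.4. As $n\to\infty$,
$$E_j-E_n+t^*\alpha_n\langle x^*,r_j-r_n\rangle\le-c\,\alpha_n^2\sum_{i=n}^{j-1}\|b_i\|^2+o(\alpha_n^2).$$
On the other hand, (3.1), the convexity of $f$ and $B\succeq0$ give
$$E_j-E_n\ge\langle Be_n,v_j-v_n\rangle+\langle Be_n,e_j-e_n\rangle-o(\alpha_n^2)=-\alpha_n\langle Bh_n,r_j-r_n\rangle-o(\alpha_n^2).$$
We have $t^*x^*=Bh^*$, and $\|r_j-r_n\|=O(\alpha_n)$ for large $n$ with a constant independent of $J$. Therefore
$$\sum_{i=n}^{n+J-1}\|b_i\|^2\le c_1\|b_n\|+o(1),\tag{3.12}$$
where $c_1$ does not depend on $J$.

For large $n$, the right side of (3.12) is at most a constant $c_2$ independent of $J$. So for every large $i$ there is $n\in(i-J,i]$ with $\|b_n\|^2\le c_2/J$. Applying (3.12) at this $n$ gives $\limsup_i\|b_i\|^2\le c_1\sqrt{c_2/J}$. Since $J$ is arbitrary, $b_n\to0$ and $h_n\to h^*$.

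It follows that $\theta_n\to\mu/\chi(\lambda)$. If there are infinitely many cuts, then $\lambda=\mu/\chi(\lambda)$, and Lemma 2.1 gives $\lambda=\lambda^\sharp$. □

At an interior solution, a different energy allows much larger values of $\mu$ and needs no condition on $\varepsilon$.

**Theorem 3** *Suppose that* (A1)–(A4) *hold, $x^*\in\operatorname{int}C$, $M$ is coercive, and $\mu\le2/5$. Consider a run with $\lambda\|M\|<1$. Then $\lambda\le\lambda^\sharp$, and either $\lambda=\lambda^\sharp$ or there are only finitely many cuts. Moreover,*
$$\frac{v_n-r_n}{\alpha_n}\to h^*,\qquad\frac{x_n-x^*}{\alpha_n}\to x^*-(\lambda M)^{-1}h^*.$$

*Proof* First, we show that there are $\mu_1>\mu$ and $c>0$ such that
$$\langle t(y)y-t(y')y',y-y'\rangle\ge(\tfrac18+c)\|y-y'\|^2\tag{3.13}$$
for all nonzero $y,y'$ in the cone $\|Wy\|\le\mu_1\|y\|$.

We apply Lemma 2.2 with $S=B^2$ and $\zeta=1$. Put $\eta:=1-R(y)$, $k_0:=1-\omega(\frac18+c)$ and $k:=k_0-\eta=\omega(t(y)-\frac18-c)$. Since $R(y)\ge(1-\mu_1)^2$, we have $k>0$ when $\mu_1-\mu$ and $c$ are small. For $0\le w\le1$,
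$$\tfrac98w^2+\tfrac38(2w-w^2)-(2w-w^2)^2=w(w-\tfrac12)^2(3-w)\ge0.$$
Since $I-S=2W-W^2$, this and (2.2) give $\delta(y)^2\le\frac98\mu_1^2+\frac38\eta-\eta^2$. Consequently,
$$4kk'-(\delta(y)+\delta(y'))^2\ge2(\eta+\eta')^2-(4k_0+\tfrac34)(\eta+\eta')+4k_0^2-\tfrac92\mu_1^2.$$
This quadratic in $\eta+\eta'$ is positive if $16k_0^2-6k_0-\frac9{16}-36\mu_1^2>0$. For $c=0$ and $\mu_1=\mu$, we have $k_0>(3+\mu)/4$. The last expression then exceeds $\frac{63}{16}+\frac92\mu-35\mu^2$, which is positive on $[0,2/5]$. By continuity, (3.13) holds for suitable $c$ and $\mu_1$.

Next, for large $n$ we have $v_n=r_n-\lambda_nAr_n$, so $h_n=-\lambda_nAr_n/\alpha_n$. Put $K:=WB$, which is coercive and satisfies $K\preceq\frac14I$. By (A3), (3.4) and Lemma 3.4,
$$D_n:=h_{n+1}-h_n=-K(y_n-y^*)+o(1).\tag{3.14}$$
With $Y_n:=y_{n+1}-y_n$, this gives $D_{n+1}=D_n-KY_n+o(1)$. Also, $D_n=t(y_{n+1})y_{n+1}-t(y_n)y_n+o(1)$. Hence (3.2) and (3.13) yield
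$$\begin{aligned}\langle K^{-1}D_{n+1},D_{n+1}\rangle&=\langle K^{-1}D_n,D_n\rangle-2\langle D_n,Y_n\rangle+\langle KY_n,Y_n\rangle+o(1)\\&\le\langle K^{-1}D_n,D_n\rangle-2c\|Y_n\|^2+o(1).\end{aligned}$$
Since $\|D_n\|=O(\|Y_n\|)+o(1)$, the sequence $a_n:=\langle K^{-1}D_n,D_n\rangle$ satisfies $a_{n+1}\le\vartheta a_n+o(1)$ for some $\vartheta<1$. Thus $D_n\to0$, and (3.14) gives $y_n\to y^*$ and $h_n\to h^*$.

The claims about $\lambda$ follow as in Theorem 2. The last limit follows from $W(r_n-x^*)=-\alpha_n(h^*+o(1))$ and $x_n=r_n+\alpha_n(x^*+o(1))$. □

**Remark 3.2** (1) The condition $\lambda\|M\|<1$ is automatic if $\mu\|M\|\|M^{-1}\|<1$, by (3.2), or if $\lambda_0+\sum p_n<1/\|M\|$.

(2) When $v_n=r_n-\lambda_nAr_n$, the half-space in Algorithm 3.1 of [1] is all of $\mathscr H$, and its step coincides with Step 3. So Theorems 3 and 4 also hold for that subgradient extragradient method.

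(3) The number $\lambda^\sharp$ depends on the direction of $x^*$ as seen from the anchor, so translating the problem can change it. Examples 4.1 and 4.2 of [1] have $x^*=0$, which (A3) excludes.

## 4 Attainment of the bound

In this section we show that the increments $p_n$ can drive the step size exactly to $\lambda^\sharp$. Here $\{p_n\}$ need not be summable.

**Theorem 4** *Let $C=\mathscr H=\mathbb R^d$ and $Ax=M(x-x^*)$, where $x^*\ne0$ and $M$ is symmetric with extreme eigenvalues $0<m\le L$. Put $\kappa=L/m$. Suppose that* (A4) *holds and*
$$\mu\le\frac1{5\kappa^2},\qquad\lambda_0\le\frac{2\mu}m,\qquad q_n\le2.$$
*Fix all parameters except $\{p_n\}$, a bounded set $X$, and a sequence $\bar p_n\to0$. Then there is a sequence $\Theta_n\to0$ such that $\lambda_n\to\lambda^\sharp$ for every run with $x_{-1},x_0\in X$ and*
$$0\le p_n\le\bar p_n,\qquad\sum_{k\ge n}p_k\ge\Theta_n\quad\text{for all }n.$$

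*Proof* Call a run *admissible* if $x_{-1},x_0\in X$ and $0\le p_n\le\bar p_n$. We work in an eigenbasis of $M$, with eigenvalues $z_j$. Put $w:=\mu\kappa\le1/(5\kappa)$. By Lemma 2.1, $\lambda^\sharp$ is a root of (1.2).

First, we pass to limit orbits. Let $a_n:=-Ar_n/\alpha_n$ and $s_n:=\gamma\rho_n$. Then
$$s_n=\frac{\omega\|a_n\|^2}{\|(I-\lambda_nM)a_n\|^2},\qquad\theta_n=\frac{q_n\mu\|a_n\|}{\|Ma_n\|}.\tag{4.1}$$
Thus $\min\{\lambda_0,\mu/L\}\le\lambda_n\le2\mu/m$, so $\lambda_nL\le2/5$ and $\omega\le s_n\le50/9$. The eigenvalues of $s_n\lambda_nM(I-\lambda_nM)$ therefore lie in a fixed interval $[c,4/3]$ with $c>0$.

It follows that $\|x_{n+1}-x^*\|\le\vartheta_0\|r_n-x^*\|$ for a fixed $\vartheta_0<1$. Hence $\{a_n\}$ is bounded, and
$$a_{n+1}=a_n+M\big(x^*-s_n\lambda_n(I-\lambda_nM)a_n\big)+o(1),\tag{4.2}$$
both uniformly over admissible runs.

Take any sequence of admissible runs and times tending to infinity. Shift each run by its time and pass to a diagonal subsequence. The limit is a bounded sequence $(a_k,\lambda_k,s_k)_{k\in\mathbb Z}$ that satisfies (4.2) without the error term, and $\lambda_kL\le w$.

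The numbers $s_k\lambda_kz_j(1-\lambda_kz_j)$ now lie in $[c,1]$. So $a_{k,j}=0$ if $x_j^*=0$, and we discard these coordinates. For the others,
$$\frac{a_{k,j}}{x_j^*}\in\overline{\operatorname{conv}}\Big\{\frac1{s_i\lambda_i(1-\lambda_iz_j)}:i<k\Big\}.\tag{4.3}$$
In particular $a_k\ne0$. So (4.1) passes to the limit with $q_k=1$, and $\lambda_{k+1}=\min\{\lambda_k,\theta_k\}$.

Next, we show that $\lambda_k$ is constant on every limit orbit. Let $\ell:=\lim_{k\to-\infty}\lambda_k$, and put
$$s^\circ:=\omega\frac{\|(I-\ell M)^{-1}x^*\|^2}{\|x^*\|^2},\qquad a^\circ:=\frac{(I-\ell M)^{-1}x^*}{s^\circ\ell}.$$
Fix $k$. Let $\Lambda:=\log(\ell/\lambda_k)\ge0$ and $w':=w/(1-w)$. Let $D$ be the supremum over $i\le k$ of the oscillation of $j\mapsto\log(a_{i,j}/a_j^\circ)$. It is finite by (4.3). For $i\le k$,
$$0\le\log\frac{1-\lambda_iz_j}{1-\ell z_j}\le w'\log\frac\ell{\lambda_i}\le w'\Lambda.$$
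Lemma 2.3 with $T=I-\ell M$ then gives $-w'D\le\log(s^\circ/s_i)\le w'D+2w'\Lambda$. Consequently,
$$-w'D\le\log\frac{s^\circ\ell(1-\ell z_j)}{s_i\lambda_i(1-\lambda_iz_j)}\le w'D+(1+2w')\Lambda.$$
By (4.3), $D\le2w'D+(1+2w')\Lambda$, that is, $D\le\frac{1+w}{1-3w}\Lambda$. Lemma 2.3 with $T=M$ now yields
$$\Big|\log\frac{\theta_i\,\chi(\ell)}\mu\Big|\le\vartheta\Lambda\quad(i\le k),\qquad\vartheta:=\frac{\kappa-1}{\kappa+1}\cdot\frac{1+w}{1-3w}.\tag{4.4}$$
Here $\vartheta<1$, because $w(2\kappa+1)<1$.

Letting $k\to-\infty$ in (4.4) gives $\theta_k\to\mu/\chi(\ell)$. Since $\lambda_{k+1}\le\theta_k$, we get $\ell\le\mu/\chi(\ell)$, so $\ell\le\lambda^\sharp$. Suppose that $\Lambda>0$ for some $k$. Then $\lambda_k=\theta_i$ for some $i<k$, and (4.4) gives
$$\Lambda=\log\frac\ell{\theta_i}\le\log\frac{\mu}{\theta_i\chi(\ell)}\le\vartheta\Lambda,$$
a contradiction. Thus every limit orbit satisfies $\lambda_k\equiv\ell\le\lambda^\sharp$ and $\theta_k\equiv\mu/\chi(\ell)\ge\mu/\chi(\lambda^\sharp)=\lambda^\sharp$.

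Finally, we return to the original runs. We have shown that $\limsup\lambda_n\le\lambda^\sharp$ for each admissible run, and that
$$\Theta_{n+1}:=\sup_{\text{admissible runs}}\max\{\lambda^\sharp-\theta_n,0\}\to0.$$
Put $\Theta_0:=\lambda^\sharp$. Unrolling Step 4 gives
$$\lambda_{N+1}=\min\Big\{\lambda_0+\sum_{k=0}^Np_k,\ \min_{0\le n\le N}\Big(\theta_n+\sum_{k=n+1}^Np_k\Big)\Big\}.$$
By the tail condition, each fixed entry has limit at least $\lambda^\sharp$ as $N\to\infty$. The entry with index $n$ is always at least $\lambda^\sharp-\Theta_{n+1}$. Hence $\liminf\lambda_N\ge\lambda^\sharp$. □

**Remark 4.1** If $\sum\bar p_n=\infty$, the tail condition is met by summable sequences $p_n\le\bar p_n$. Indeed, one can place mass $\sup_n\Theta_n$ on a first block of indices and mass $2^{-j}$ on a sufficiently late $j$th block. So the bound $\lambda^\sharp$ in Theorems 2 and 3 is attained within the parameter range of [1].

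## 5 Applications to optimal control problems

Theorem 2 needs neither strong convexity nor an error bound, so it applies to bang-bang problems.

**Example 5.1** ([1, Example 5.2]) Minimize $-\mathsf x_1(2)+\mathsf x_2(2)^2$ subject to $\dot{\mathsf x}_1=\mathsf x_2$, $\dot{\mathsf x}_2=u$, $\mathsf x(0)=0$ and $|u|\le1$. In $\mathscr H=L^2(0,2)$, the reduced cost is
$$f(u)=-\int_0^2(2-s)u(s)\,ds+\Big(\int_0^2u(s)\,ds\Big)^2.$$
The unique solution $x^*$ equals $1$ on $(0,1.2)$ and $-1$ on $(1.2,2)$.

The Hessian $M$ is $4$ times the orthogonal projection onto the constants. This projection carries $1/25$ of $\|x^*\|^2=2$. Thus $\varepsilon=1/5$, and (1.2) becomes
$$16\ell^2=\mu^2\big(1+24(1-4\ell)^2\big).$$

Take $\gamma=1$ and $\mu=0.08$, so that (3.8) holds, and keep the other parameters used in [1, Section 5]. The interval (1.1) then extends from $0.02$ to above $1.4$. Theorem 2 shows that every infinite run satisfies
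$$0.02\le\lambda\le\lambda^\sharp=0.0724\ldots$$
It also shows that, in the weighted mean square sense of (3.9), $\|r_n-v_n\|/\alpha_n$ tends to
$$\frac{2}{0.92\sqrt{1.92+0.08(1-4\lambda)^{-2}}}.$$

## 6 Conclusions

For smooth convex minimization with $Mx^*\ne0$, and in the parameter ranges of Theorems 2–4, the limiting step size of Algorithm 1.1 is bounded by the number $\lambda^\sharp$ associated with (1.2). This number depends on the Hessian and on the direction of the minimum-norm solution. The bound is attained on positive definite quadratics, and the same analysis gives the leading term of the residual.

The restrictions on $\mu$ are sufficient conditions and have not been optimized. In particular, the values $\gamma=1.5$, $\mu=0.4$ used in [1] are covered only for interior solutions and runs with $\lambda\|M\|<1$. Operators with a nonsymmetric derivative, and the subgradient extragradient variant at boundary solutions, remain open.
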